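# Invexity One Constraint at a Time: Libraries of Smooth Constraints Are Invex, Submodular or NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a library of smooth costs and constraints, we ask when every program assembled from it, in any number of variables, has only globally optimal Karush-Kuhn-Tucker (KKT) points. For libraries containing an increasing and a decreasing cost, we give a necessary and sufficient test that examines each cost and each constraint separately. The test is passed exactly when one change of scale, applied variable by variable, makes the whole library convex. Under a coupling assumption, we then show that a library which fails the test is either submodular or NP-hard to approximate. Outside the submodular case, therefore, KKT points are globally optimal whenever the programs are tractable at all, unless P = NP. As an application, we obtain a sharp threshold on the phase angle bounds for a family of Optimal Power Flow problems.

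## Notations

| | |
|---|---|
| $\partial_i h$ | partial derivative of $h$ in its $i$th argument |
| $x\wedge y,\ x\vee y$ | coordinatewise minimum and maximum |
| $\mathrm{box}(x,y)$ | the set $\{z: x\wedge y\le z\le x\vee y\}$ |
| $\Vert x\Vert,\ \Vert x\Vert_1$ | Euclidean and $\ell^1$ norms |
| $R_g$ | the set $\{x: g(x)\le 0\}$ |

## 1 Introduction

Interior point methods compute KKT points, and convexity is the usual reason for trusting such a point to be optimal. The property that is actually needed is weaker.

**Definition 1** [19] A program is *Kuhn-Tucker invex* (KT-invex) if all of its KKT points are global optimizers.

Hanson [14] and Martin [19] described this property through a kernel $\eta(y,x)$ that replaces $y-x$ in the gradient inequality. Craven [11] observed that a convex program keeps such a kernel after a change of variables. A kernel is a function of all the variables at once, so it is of little help in recognizing a large KT-invex program.

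Bestuzheva and Hijazi [5] proposed to test each non-convex constraint separately, on its own boundary. They called their condition boundary-invexity, showed it to be sufficient for regular planar problems with a connected feasible set, and verified it for a power network with one line. They asked for an extension to $n$ dimensions and for a way to establish connectivity.

A test that inspects costs and constraints one at a time does not see how they are wired together. It certifies a whole *library* of components, and with it every program assembled from them. We determine which libraries can be certified, and what happens to the others.

- **Invexity (Theorem 1).** All programs of a library are KT-invex if and only if each component passes a second-order test with a common univariate unknown and each individual constraint defines a connected set. Equivalently, the library is convex after a substitution $x_i\mapsto\varphi(x_i)$, as geometric programs are after $x_i\mapsto\log x_i$. The programs need not satisfy a constraint qualification, and connectivity of their feasible sets is a consequence.
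- **Complexity (Theorem 3).** A library that is not KT-invex is submodular or NP-hard to approximate. As soon as it contains a constraint such as $x+y\le z$, tractability and KT-invexity coincide, unless P = NP.

The assumptions are (A1) and (A2) below. These are statements about libraries: an individual program can be KT-invex even though its library is not.

On the side of invexity, the closest result is due to Boumal, Criscitiello and Rebjock [9], who find hidden convexity in a single unconstrained Polyak-Łojasiewicz function. Hidden convexity is taken as an assumption in [12], and [26] relates exact relaxations to the absence of spurious local optima.

On the side of complexity, libraries are the languages of valued constraint satisfaction, which have been classified over finite domains [23, 15]. Over the reals, Bodirsky, Jonsson and von Oertzen [7] show that adding a suitably non-convex relation to linear programming gives NP-hardness, and the classification in [20] likewise assumes addition. Bodirsky, Mamino and Viola [8] show that submodularity is a maximal tractable class of piecewise linear homogeneous costs. We treat nonlinear hard constraints without assuming any linear structure, and we identify the tractable classes explicitly.

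Section 2 characterizes KT-invex libraries. Section 3 develops the tools for reductions, and Section 4 applies them to libraries that are not invex. The main theorem is proved in Section 5. Section 6 treats Optimal Power Flow and Section 7 concludes.

## 2 Conditions for Kuhn-Tucker invexity of a library

Fix finitely many open intervals $X_1,\dots,X_r$, called *types*. We regard them as disjoint, so a function on their union $X$ is one function per type.

**Definition 2** A *library* consists of a set $\mathcal F$ of costs and a set $\mathcal G$ of constraints. Each is a $C^2$ function on a product of types, and each $g\in\mathcal G$ satisfies $\nabla g\ne0$ wherever $g=0$.

A *program* of the library has the form

$$
\min\ \sum_j w_jf_j(x_{I_j})\quad\text{s.t.}\quad g_j(x_{J_j})\le0\ \ \forall j,\qquad x^l\le x\le x^u. \tag{NLP}
$$

Here $f_j\in\mathcal F$, $g_j\in\mathcal G$ and $w_j\ge0$. Every variable has a type containing its two bounds, which may coincide. The tuples $I_j,J_j$ list variables of the appropriate types, with repetitions allowed. An equation is entered as two inequalities. The library is *KT-invex* if all of its programs are.

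We assume throughout that the objective can push a variable in either direction.

**(A1)** For each type, $\mathcal F$ contains univariate costs $c^+$ and $c^-$ whose derivatives are everywhere positive and everywhere negative, respectively.

### 2.1 Uniform boundary-invexity

For a function $S:X\to\mathbb R$ and a cost or constraint $h$, put

$$Q_h(x)=\nabla^2h(x)-\operatorname{diag}\big(S(x_i)\,\partial_ih(x)\big).$$

**Definition 3** A library is *uniformly boundary-invex* if there is a locally bounded Borel function $S$ such that:

1. $Q_f(x)\succeq0$ for all $f\in\mathcal F$ and all $x$;
2. $w^TQ_g(x)w\ge0$ whenever $g\in\mathcal G$, $g(x)=0$ and $\nabla g(x)\cdot w=0$;
3. $R_g$ is connected (or empty) for each $g\in\mathcal G$.

Conditions 1 and 2 are linear matrix inequalities in $S$. They do not depend on the size of the programs to be solved.

**Definition 4** A *rescaling* is a function $\varphi$ on $X$ with a positive, locally Lipschitz derivative. It is applied to vectors coordinatewise. The library is *convex under* $\varphi$ if all functions $f\circ\varphi^{-1}$ and all sets $\varphi(R_g)$ are convex.

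Convexity under a rescaling is a classical notion [4], and $Q_h$ is the corresponding covariant Hessian [21]. The work lies in showing that nothing else is possible.

### 2.2 A common kernel

The following lemma combines Martin's kernel with the use of Farkas' lemma in valued constraint satisfaction [10].

**Lemma 1** *If the library is KT-invex, there are numbers $\eta(b,a)$, one for each pair of points of the same type, such that*

$$f(y)-f(x)\ge\sum_i\partial_if(x)\,\eta(y_i,x_i)\qquad\text{for } f\in\mathcal F, \tag{1}$$

$$0\ge\sum_i\partial_ig(x)\,\eta(y_i,x_i)\qquad\text{for } g\in\mathcal G,\ g(x)=0,\ g(y)\le0. \tag{2}$$

*Proof.* Regard (1) and (2) as linear inequalities in the unknowns $\eta(b,a)$. Those for $c^\pm$ read

$$\frac{c^-(b)-c^-(a)}{(c^-)'(a)}\le\eta(b,a)\le\frac{c^+(b)-c^+(a)}{(c^+)'(a)}. \tag{3}$$

They confine each unknown to a compact set. By Tychonoff's theorem it suffices to solve every finite subsystem.

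Suppose a finite subsystem has no solution. Farkas' lemma gives multipliers $w_j\ge0$ for its rows (1) and $\mu_j\ge0$ for its rows (2), for which the unknowns cancel and the left-hand sides have a negative sum.

Build a program with one variable for each unknown $\eta(b,a)$ of the subsystem. A row (1) contributes its cost with weight $w_j$, and a row (2) contributes its constraint, applied in both cases to the variables $(y_i,x_i)$. Define points $x^*,y^*$ by $x^*_{(b,a)}=a$ and $y^*_{(b,a)}=b$, and choose bounds containing both.

Both points are feasible, and every $g_j$ is active at $x^*$. The cancellation says that $x^*$ is a KKT point with multipliers $\mu_j$. The negative sum says that $y^*$ has lower cost, a contradiction. ∎

By (3), $\eta(b,a)$ has the sign of $b-a$, and $\eta(a,a)=0$.

### 2.3 Necessary condition

The function $S$ should be a second derivative of $\eta$, but $\eta$ need not even be measurable. We take the midpoint of an upper and a lower second derivative. This works because a boundary is cut out by a single equation, which leaves all coordinates but one free.

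**Lemma 2** *A KT-invex library is uniformly boundary-invex.*

*Proof.* **Construction of $S$.** For $s\ne0$ write $\eta(a+s,a)=s+\frac12s^2\sigma(a,s)$. By (3) and Taylor's formula, $\sigma$ is bounded when $a$ and $a+s$ range over a compact interval.

Fix a free ultrafilter on the integers $N\ge1$. For a bounded Borel function $\psi$, let $M[\psi]$ be the limit along it of

$$\frac1{2N}\int_0^N\big(\psi(e^{-u})+\psi(-e^{-u})\big)\,du.$$

The functional $M$ is linear and monotone, preserves constants, and depends only on $\psi$ near $0$. It is unchanged when $\psi(t)$ is replaced by $\psi(\omega t)$ with $\omega\neq0$.

Define $W_\delta(a,t)=\{(a',s):|a'-a|<\delta,\ |s/t-1|<\delta\}$ and

$$S^+(a)=\lim_{\delta\downarrow0}M\Big[t\mapsto\sup_{W_\delta(a,t)}\sigma\Big],\qquad S^-(a)=\lim_{\delta\downarrow0}M\Big[t\mapsto\inf_{W_\delta(a,t)}\sigma\Big].$$

The functions of $t$ are semicontinuous and bounded near $0$, and the limits are monotone. Both $S^\pm$ are locally bounded. They are semicontinuous, because $W_{\delta/2}(a',t)\subset W_\delta(a,t)$ when $|a'-a|<\delta/2$. Set

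$$S=\tfrac12(S^++S^-),\qquad D=\tfrac12(S^+-S^-)\ge0.$$

For $k,\omega\ne0$, as $\delta\downarrow0$,

$$M\Big[\sup_{W_\delta(a,\omega t)}k\sigma\Big]\to kS(a)+|k|D(a),\qquad M\Big[\inf_{W_\delta(a,\omega t)}k\sigma\Big]\to kS(a)-|k|D(a). \tag{4}$$

**Conditions 1 and 2.** Let $h$ be a cost, or a constraint with $h(x)=h(x+s)=0$. Taylor's formula turns (1) or (2) into

$$s^T\nabla^2h(\xi)\,s\ge\sum_{i:\,s_i\ne0}\partial_ih(x)\,s_i^2\,\sigma(x_i,s_i) \tag{5}$$

for some $\xi$ between $x$ and $x+s$.

Fix a point $p$ and a vector $w$. Put $k_i=\partial_ih(p)w_i^2$ and $I=\{i:k_i\neq0\}$. We must show that $w^T\nabla^2h(p)w\ge\sum_ik_iS(p_i)$.

Let $0<|t|\le\delta$ with $\delta$ small. For $i\in I$, choose $(x_i,s_i)\in W_\delta(p_i,tw_i)$ at which $k_i\sigma$ is within $\delta$ of its supremum. For $i\notin I$ take $(x_i,s_i)=(p_i,tw_i)$. Then

$$x=p+O(\delta),\qquad s=t\,(w+O(\delta)). \tag{6}$$

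If $h$ is a cost, dividing (5) by $t^2$ gives

$$w^T\nabla^2h(p)w+o(1)\ge\sum_{i\in I}\ \sup_{W_\delta(p_i,tw_i)}k_i\sigma,$$

where $o(1)$ tends to $0$ with $\delta$, uniformly in $t$. Applying $M$ and (4) proves condition 1.

Now let $h$ be a constraint with $h(p)=0$ and $\nabla h(p)\cdot w=0$. The last equation shows that $I$ is empty or has at least two elements. If $I$ is empty, choose any $j$ with $\partial_jh(p)\ne0$. Otherwise choose $j\in I$ minimizing $|k_j|D(p_j)$.

Near $p$, the equation $h=0$ expresses coordinate $j$ as a $C^2$ function of the others. Keep the choices above for $i\ne j$, and redefine $x_j,s_j$ so that $h(x)=h(x+s)=0$. Since $w$ is tangent, (6) still holds.

If $I$ is empty, (5) gives $w^T\nabla^2h(p)w\ge0$, as required. Otherwise $w_j\ne0$, so $(x_j,s_j)\in W_{C\delta}(p_j,tw_j)$ for a constant $C$. Hence

$$w^T\nabla^2h(p)w+o(1)\ge\sum_{i\in I\setminus\{j\}}\ \sup_{W_\delta(p_i,tw_i)}k_i\sigma+\inf_{W_{C\delta}(p_j,tw_j)}k_j\sigma .$$

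Applying $M$ and (4) yields

$$w^T\nabla^2h(p)w\ge\sum_{i\in I}k_iS(p_i)+\sum_{i\in I\setminus\{j\}}|k_i|D(p_i)-|k_j|D(p_j).$$

The last two terms have a nonnegative sum by the choice of $j$. This proves condition 2.

**Condition 3.** The set $R_g$ is a manifold with boundary, so its components are open and closed in it. Suppose a component misses a point $y\in R_g$. Choose smooth functions $\rho_i$ that tend to $+\infty$ at both ends of their type and satisfy $\rho_i'(a)(a-y_i)>0$ for $a\ne y_i$.

The function $\rho(x)=\sum_i\rho_i(x_i)$ attains its minimum over that component at some $x\ne y$. There $\nabla\rho+\mu\nabla g=0$, with $\mu\ge0$ and $\mu g(x)=0$. Multiply this equation by the vector $(\eta(y_i,x_i))_i$. The first term is negative by the sign of $\eta$, and the second is nonpositive by (2). This is a contradiction. ∎

### 2.4 Sufficient condition

We use the Tietze-Nakajima theorem [24]: a closed, connected and locally convex subset of $\mathbb R^k$ is convex.

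**Lemma 3** *A uniformly boundary-invex library is convex under the rescaling with $\varphi'=\exp\int S$.*

*Proof.* Let $z(t)$ be a curve with locally Lipschitz derivative, and let $x(t)=\varphi^{-1}(z(t))$. The substitution rule holds for bounded Borel integrands and $C^1$ substitutions. Thus $\log\varphi'(x_i(t))$ has derivative $S(x_i)x_i'$ almost everywhere, and $z_i''=\varphi'(x_i)\big(x_i''+S(x_i)x_i'^2\big)$. Therefore, almost everywhere,

$$(h\circ x)''=x'^TQ_h(x)\,x'+\sum_i\frac{\partial_ih(x)}{\varphi'(x_i)}\,z_i''. \tag{7}$$

The function $(h\circ x)'$ is locally Lipschitz. Taking $z$ affine shows that every $f\circ\varphi^{-1}$ is convex.

Near a boundary point with $\partial_jg>0$, the set $\varphi(R_g)$ has the form $z_j\le H$, where $H$ is a function of the other coordinates with Lipschitz gradient. Move those coordinates along a line and set $z_j=H$. Then $g\circ x=0$, so (7) and condition 2 give $z_j''\le0$. Hence $H$ is concave. The case $\partial_jg<0$ is symmetric, so $\varphi(R_g)$ is locally convex.

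By condition 3, any two points of $\varphi(R_g)$ are joined by a path in it. Intersect $\varphi(R_g)$ with a compact box in the rescaled domain that contains the path. The component containing the path is closed and locally convex, hence convex. ∎

### 2.5 From KKT points to local minimizers

**Lemma 4** *If the library is not KT-invex, then some program has a strict local minimizer that is not global, and some program has exactly two global minimizers.*

*Proof.* Let $x$ be a KKT point of a program with objective $f$, and let $y$ be a better feasible point. Expanding the Lagrangian at $x$ gives $f(z)\ge f(x)-C\|z-x\|^2$ for feasible $z$.

Tighten the bounds to $\mathrm{box}(x,y)$ and put $d(z)=\sum_v\big(c_v(z_v)-c_v(x_v)\big)$, where $c_v=c^+$ if $y_v\ge x_v$ and $c_v=c^-$ otherwise. On this box $d(z)$ is at least a positive multiple of $\|z-x\|$.

Consider the ratio $(f(x)-f(z))/d(z)$ at feasible points $z\ne x$. It is positive at $y$ and at most a constant times $\|z-x\|$. So it attains a maximum $t^*>0$. For every $t>0$, the point $x$ is a strict local minimizer of $f+td$, and for $t<t^*$ it is not global.

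For $t=t^*$, the optimal set consists of $x$ and a nonempty compact set not containing $x$. Let $y'$ minimize $d$ on the latter. Tightening the bounds to $\mathrm{box}(x,y')$ leaves exactly the minimizers $x$ and $y'$. ∎

**Theorem 1** *Under (A1), the following are equivalent:*

*(a) the library is KT-invex;*

*(b) in every program, every local minimizer is global;*

*(c) the library is uniformly boundary-invex;*

*(d) the library is convex under a rescaling.*

*Proof.* Lemmas 4, 2 and 3 give (b)⇒(a)⇒(c)⇒(d). A rescaling maps boxes to boxes. Under (d), it therefore turns every program into the minimization of a convex function over a convex set, which gives (b). ∎

A solver does not have to know $\varphi$. Its usual stopping criteria already bound the global error, with a constant independent of the dimension.

From now on $K\subset X$ consists of one compact interval per type. For a finite library, compactness and $\nabla g\neq0$ give the following fact.

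**(R)** A point $p$ with coordinates in $K$ and sufficiently small $|g(p)|$ lies within $O(|g(p)|)$ of a zero of $g$.

**Corollary 1** *For a finite KT-invex library and a set $K$, there is a constant $C$ with the following property. Take any feasible program with bounds in $K$, objective $f$ and optimal value $f^*$, and list the bounds among its constraints $g_j$. For all $x$ within the bounds and all $\mu\ge0$,*

$$f(x)-f^*\le C\Big(\big\|\nabla f(x)+\sum_j\mu_j\nabla g_j(x)\big\|_1+\sum_j\mu_j|g_j(x)|\Big).$$

*Proof.* By (d), the kernel $\eta(b,a)=(\varphi(b)-\varphi(a))/\varphi'(a)$ satisfies (1) and (2), also for the bounds. It is bounded and Lipschitz on compact sets. Let $y$ be optimal and put $e=(\eta(y_v,x_v))_v$. By (2) and (R), $\nabla g_j(x)\cdot e\le C|g_j(x)|$. By (1), $f(x)-f^*\le-\nabla f(x)\cdot e$. Combining the two gives the claim. ∎

### 2.6 Variables with several degrees of freedom

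Some variables, such as complex voltages, have coordinates that cannot be wired separately. In this subsection only, let $Y$ be a product of $d$ types and let every component be a function on some $Y^k$. A *block program* has variables in $Y$ and applies components to whole variables. The costs $c^\pm$ are available for each coordinate. Lemma 1 holds with the same proof, now with $\eta(b,a)\in\mathbb R^d$.

The rescaling is replaced by a common system of curves, in the sense of arcwise convexity [2].

**Theorem 2** *Suppose every $g\in\mathcal G$ is $C^\infty$ and $g-\beta\in\mathcal G$ for all small $\beta>0$. Then all block programs are KT-invex if and only if there are curves $\gamma_{ab}:[0,1]\to\mathrm{box}(a,b)$ from $a$ to $b$, one for each $a,b\in Y$, such that for all tuples $x,y$:*

1. *every cost is convex along $t\mapsto(\gamma_{x_iy_i}(t))_i$;*
2. *this curve stays in $R_g$ whenever $x,y\in R_g$.*

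*Proof.* Let $q$ be a coordinate of a curve from $a$ to $b$ in $\mathrm{box}(a,b)$, and suppose both $c^\pm\circ q$ are convex. Their slopes on $[s,1]$ are at least their slopes on $[0,1]$, which bounds the slope of $q$ on $[s,1]$ from both sides. Their slopes on $[s,t]$ are at most those on $[s,1]$, which bounds the slope of $q$ on $[s,t]$. Such curves are thus uniformly Lipschitz, form a compact set, and have a right derivative at $0$.

If the curves exist, $\eta(b,a)=\gamma_{ab}'(0)$ satisfies (1) and (2), also for bounds. Multiplying the KKT equation by this kernel proves global optimality.

For the converse, Tychonoff's theorem reduces the task to finitely many requirements. As in Lemma 1, they define a block program with two feasible points $x,y$ and costs $f_j$, among which we include all $c^\pm$. We need a feasible curve from $x$ to $y$ in $\mathrm{box}(x,y)$ along which each $f_j$ is convex.

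**Regularization.** Enlarge the box slightly, and relax the constraints by small generic amounts. By Sard's theorem, the active gradients are then linearly independent throughout the feasible set $F$. The set $F$ is connected. Otherwise, a point nearest to $y$ in another component would contradict (2), as at the end of Lemma 2. Hence the set $\Omega$ of strictly feasible points is connected, and it contains $x$ and $y$.

**A differential equation.** Fix a small $\delta>0$. For $z\in F$ and a unit vector $\xi$, there is a vector $s$ with

$$\nabla f_j\cdot s+\xi^T\nabla^2f_j\,\xi>-\delta,\qquad\nabla g_j\cdot s+\xi^T\nabla^2g_j\,\xi>0, \tag{8}$$

for all costs and for all active constraints and bounds tangent to $\xi$. If not, the theorem of the alternative gives nonnegative multipliers, not all zero, for which the gradients cancel. By independence, some cost has a positive multiplier. Then $z$ is a KKT point of the program with these weights and only these active constraints, and its Lagrangian has negative curvature along $\xi$. So $z$ is not a minimizer, a contradiction.

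Conditions (8) are convex in $s$ and persist near $(z,\xi)$. A partition of unity gives a smooth choice $s(z,\xi)$. Extend it to a $C^1$ map that is positively homogeneous of degree two in $\xi$, and consider solutions of $z''=s(z,z')$ on $[0,1]$ that stay in $F$.

Put $E(z)=\sum_i\exp c^+(z_i)$. The inequalities (8) for $c^\pm$ give $\|z''\|\le C\|z'\|^2$ and $(E\circ z)''\ge\|z'\|^2/C$, with $C$ independent of small $\delta$ and of the small relaxation. If the maximal speed $V>0$ occurs at $t_0$, then $\|z'(t)\|\ge(V^{-1}+C|t-t_0|)^{-1}$. Integration by parts gives

$$\int_0^1\frac{t(1-t)\,dt}{(V^{-1}+C|t-t_0|)^2}\le C\Big(E(z(0))+E(z(1))-2\min_FE\Big). \tag{9}$$

The left side tends to infinity with $V$, uniformly in $t_0$. So $V$ is uniformly bounded.

**Joining $x$ to $y$.** By (8), a solution in $F$ with both ends in $\Omega$ stays in $\Omega$. With the bound on $V$, this shows that the map $(z(0),z'(0))\mapsto(z(0),z(1))$ is proper, from the open set of initial conditions whose solutions stay in $\Omega$ to $\Omega\times\Omega$.

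Take $p\in\Omega$ with $E(p)$ close to $\min_FE$. By (9), a loop at $p$ has small $V$. Then $z(1)-z(0)=z'(0)+O(\|z'(0)\|^2)$ forces $z'(0)=0$. So $(p,0)$ is the only preimage of $(p,p)$, and the Jacobian determinant there is $1$. The map has degree one and is therefore onto.

Some solution thus joins $x$ to $y$, and along it $(f_j\circ z)''\ge-\delta V^2$. Let $\delta$ and the relaxation tend to zero and apply the Arzelà-Ascoli theorem. ∎

## 3 Definable sets

We return to scalar variables and assume that the library is finite. Since exact feasibility cannot be tested for general smooth functions, we use the following approximate problem.

**Definition 5** An instance of $\mathrm{GAP}(K,\varepsilon)$ is a rational number $\theta$ and a program with rational bounds in $K$ and rational weights of sum at most one. The task is to distinguish two cases:

- some feasible point has cost at most $\theta$;
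- every point within the bounds that satisfies all $g_j\le\varepsilon$ has cost greater than $\theta+\varepsilon$.

The next notion adapts primitive positive definitions and the optimum operator of valued constraint satisfaction [13].

**Definition 6** The *definable* sets are the smallest family of nonempty compact sets that contains the nonempty feasible sets of programs and is closed under:

- products and nonempty intersections;
- permutations and projections of coordinates;
- passing from a set to the minimizers over it of an objective built from $\mathcal F$.

In particular, boxes are definable, and definable bijections can be composed and inverted.

**Lemma 5** *Let $D$ be definable and let $\delta,L>0$. There are a program with distinguished variables $z$ and a number $\theta$ such that:*

1. *every point of $D$ extends to a feasible point of cost at most $\theta$;*
2. *every feasible point costs at least $\theta-\delta$, and at least $\theta+L$ if $\operatorname{dist}(z,D)\ge\delta$.*

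*Proof.* We use induction. For a feasible set take the zero objective. Permutations and projections are immediate.

For a product or intersection, add the two programs obtained with parameters $(\delta',L+\delta)$, where $\delta'\le\delta/2$. By compactness, if $\delta'$ is small, a point that is $\delta$-far from the new set is $\delta'$-far from one of the old ones.

Let $D'$ be the set of minimizers of $f$ over $D$, with minimum $f_0$. Fix a box $B\supset D$. There are $\alpha,\delta_0>0$ such that $f\ge f_0+\alpha$ at all points of $B$ that are within $\delta_0$ of $D$ and $\delta$-far from $D'$. Put $\Lambda=(L+\delta)/\alpha$. Choose $\delta'<\min(\delta_0,\delta/2)$ so that $\Lambda(f-f_0)\ge-\delta/2$ at points of $B$ within $\delta'$ of $D$.

Take the program for $D$ with parameters $\delta'$ and $L+\Lambda\max_B|f-f_0|$. Impose $z\in B$, add $\Lambda f$ to the objective, and add $\Lambda f_0$ to $\theta$. Property 1 is clear. Property 2 follows by treating separately the points within $\delta'$ of $D$ and the others. ∎

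For $A=\{a,a'\}$ with $a<a'$, let $T_A=\{(a',a,a),(a,a',a),(a,a,a')\}$.

**Lemma 6** *If some $T_A$ is definable, then $\mathrm{GAP}(K,\varepsilon)$ is NP-hard for some $K$ and some constant $\varepsilon>0$.*

*Proof.* The PCP theorem [1] and Schaefer's clause-by-clause reduction [22] give a constant $\gamma>0$ with the following property. Given $m$ constraints of the form "exactly one of these three variables is true", it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\gamma m$ constraints.

Apply Lemma 5 to $T_A$ with $L=1$ and $\delta<\min(\gamma/10,(a'-a)/4)$. Replace the weights by nearby rationals and widen the bounds slightly to rationals. By compactness, if these changes and $\varepsilon_0>0$ are small enough, then:

- points of $T_A$ extend to feasible points of cost at most $\theta+\delta$;
- points with all $g_j\le\varepsilon_0$ cost at least $\theta-2\delta$, and at least $\theta+1-2\delta$ if $\operatorname{dist}(z,T_A)\ge2\delta$.

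Use one copy of this fixed program for each of the $m$ constraints, sharing only the distinguished variables. A satisfiable instance gives cost at most $m(\theta+\delta)$. In the other case, round each shared variable to a nearest point of $A$. At least $\gamma m$ rounded triples are outside $T_A$, so the original triples are $2\delta$-far from it. The cost is then at least $m(\theta-2\delta+\gamma)$.

Divide the objective by $mW$, where the integer $W\ge1$ bounds the total weight of one copy. The remaining gap exceeds the constant $\gamma/(2W)$. ∎

## 4 Libraries that are not invex

### 4.1 Switches and links

A *switch* is a definable two-point subset of a type. By Lemma 4, a library that is not KT-invex has a switch. We will use freely that every function on a two-point set is, up to a constant, a nonnegative multiple of $c^+$ or $c^-$.

**Definition 7** A *link* between types $X_\tau$ and $X_{\tau'}$, possibly equal, is one of the following:

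1. a cost that, with its other arguments fixed, is a function $\kappa(z,s)$ whose mixed derivative vanishes nowhere on $X_\tau\times X_{\tau'}$;
2. a constraint with feasible set $\{(z,s,t):\kappa(z,s)\le t\}$ or $\{(z,s,t):\kappa(z,s)\ge t\}$, where $\kappa$ is a $C^1$ map from $X_\tau\times X_{\tau'}$ to the type of $t$ and neither partial derivative of $\kappa$ vanishes anywhere.

Examples are the costs $(z-s)^2$ and $zs$, the constraint $z+s\le t$ on $\mathbb R$, and the constraint $zs\le t$ on $(0,\infty)$.

**(A2)** There is at least one link, and the links connect all the types.

**Lemma 7** *Let $A\subset X_\tau$ be a switch, fix a link between $X_\tau$ and $X_{\tau'}$, and let $b\in X_{\tau'}$. For every two-point set $B$ sufficiently close to $b$:*

1. *the graph of a bijection $A\to B$ is definable, so $B$ is a switch;*
2. *some three-point subset of $A\times B$ is definable.*

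*Whether the bijection is increasing or decreasing depends only on the link.*

*Proof.* Write $A=\{a,a'\}$ and let $J$ be the interval spanned by $B$.

Consider a link of the first kind. The slopes $\partial_s\kappa(a,b)$ and $\partial_s\kappa(a',b)$ differ. After adding a multiple of $c^+(s)$ or $c^-(s)$ they have opposite signs, and they keep these signs near $b$. The minimizers on $\{a\}\times J$ and $\{a'\}\times J$ are then at opposite ends of $J$. Adding a function of $z$ makes the two minima equal. This defines the bijection, whose direction is fixed by the sign of the mixed derivative.

The table of values of $\kappa$ on $A\times B$ has a nonzero mixed difference. By adding univariate functions we can reach any table with the same mixed difference. One such table is zero at three points and positive at the fourth, which gives 2.

Consider a link of the second kind, say $\kappa\le t$; for the other inequality, argue with $-\kappa$. Label $A$ so that $\kappa(a,s)<\kappa(a',s')$ for all $s,s'$ near $b$. Label $B=\{\beta,\beta'\}$ so that $\kappa(\cdot,\beta)<\kappa(\cdot,\beta')$. Fixing $t=\kappa(a',\beta)$ cuts $A\times J$ down to

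$$(\{a\}\times J)\cup\{(a',\beta)\}.$$

Minimize a cost in $s$ that decreases towards $\beta'$, plus a function of $z$ that produces a tie. The result is $\{(a,\beta'),(a',\beta)\}$, whose direction is fixed by the signs of the partial derivatives of $\kappa$. Intersecting the displayed set with $A\times B$ gives 2. ∎

### 4.2 Submodularity

**Definition 8** [25] A library is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for every cost, and every $R_g$ is a sublattice, that is, closed under $\wedge$ and $\vee$.

To *reverse* a type is to substitute $-x$ for $x$ in all arguments of that type.

**Lemma 8** *Assume (A1) and (A2), and suppose the library is not KT-invex. Then either some $T_A$ is definable, or the library is submodular after reversing some types.*

*Proof.* Fix a switch $A$. By Lemma 7 and (A2), every point of $X$ has a neighborhood in which all two-point sets are switches, and every type has a switch in definable bijection with $A$. For the type of $A$ we use the identity. Reverse types so that these bijections are increasing.

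Two switches of the same type can be sent to a common switch $B$ through the same link. Composing, we can define the increasing bijection between them. Hence the increasing bijection between *any* two switches is definable.

Suppose some definable set consists of two points that are incomparable in the coordinatewise order. Its projection on two suitable coordinates is a decreasing bijection between switches. Then both bijections between any two switches are definable. We can therefore transform the three-point set of Lemma 7 into $A^2\setminus\{(a',a')\}$, where $a'=\max A$. Impose this relation on each pair among three variables and minimize $c^-(z_1)+c^-(z_2)+c^-(z_3)$. This defines $T_A$.

It remains to prove submodularity when no incomparable pair is definable.

**Costs.** Suppose $\partial_i\partial_jf(p)>0$ with $i\ne j$. Fix the other arguments, and take switches $B_i,B_j$ near $p_i,p_j$. The table of $f$ on $B_i\times B_j$ has a positive mixed difference. After adding univariate functions, its minimizers are the two incomparable corners. This is excluded, so all mixed derivatives are nonpositive and $f$ is submodular.

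**Constraints, locally.** Suppose $g(p)=0$ and $\partial_ig(p)\,\partial_jg(p)>0$ with $i\neq j$. With the other arguments fixed, the boundary near $p$ is a strictly decreasing curve. Two nearby points on it span a product of switches, which meets $R_g$ in these two points and exactly one more. Univariate costs select the first two, which are incomparable.

So at each boundary point, $\nabla g$ has at most one positive and at most one negative entry. In a small box around such a point, $R_g$ is given by $z_j\le H$ or $z_j\ge H$. Here $H$ is a nondecreasing function of the other coordinates, with at most one nonzero partial derivative at each point.

We claim that $H$ depends on at most one coordinate. Wherever $\partial_iH\neq0$, the function $H$ depends locally on $z_i$ alone. Thus, if $\partial_iH(q)\ne0$, the set where $\partial_iH=\partial_iH(q)$ is open and closed in the slice $z_i=q_i$ of the box, so it is the whole slice. Two such slices with different indices would meet, which is impossible. This proves the claim, and it follows that $R_g$ meets the small box in a sublattice.

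**Constraints, globally.** Suppose $x,y\in R_g$ and $x\wedge y\notin R_g$. Then $D=R_g\cap\mathrm{box}(x,y)$ has no least element. By the local statement, $D$ is a finite union of compact sublattices. Each has a least element, so $D$ has finitely many minimal elements.

Apply $c^+$ coordinatewise. The set $\operatorname{conv}c^+(D)+\mathbb R^k_+$ is a pointed polyhedron with at least two vertices. It therefore has a bounded edge, which is the set of minimizers of a linear function with coefficients $w_i>0$.

The minimizers of $\sum_iw_ic^+(z_i)$ over $D$ are minimal elements of $D$, and there are at least two. Take two whose images are consecutive on the edge, and intersect with the box they span. This defines an incomparable pair, a contradiction. Joins are treated symmetrically. ∎

## 5 Complexity of a library

### 5.1 The tractable cases

For the algorithm we assume that the functions of the library can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of the argument. We use the basic linear programming relaxation [16]. Its use for convex and submodular costs is known [8, 3]; the proof below also accounts for the nonlinear constraints.

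**Lemma 9** *If the library is convex under a rescaling, or submodular, then $\mathrm{GAP}(K,\varepsilon)$ is solvable in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Implied constants depend only on the library and $K$. Put a grid of mesh at most $h$ between the bounds of each variable. For each cost term, list all grid tuples. For each constraint, list all grid tuples with $g\le Lh$ and none with $g>2Lh$, where $L$ is large enough that rounding a point of $R_g$ gives a listed tuple.

The linear program chooses a probability distribution $\pi_v$ on the grid of each variable, and a distribution on each list whose marginals are the corresponding $\pi_v$. It minimizes the weighted expected cost. A feasible point of cost at most $\theta$ gives a solution of value at most $\theta+O(h)$.

Conversely, take a rational solution of value $\theta'$. We show that some point within the bounds has all $g_j\le O(h)$ and cost at most $\theta'+O(h)$. By (R), the tuples listed for a constraint can be moved by $O(h)$ into $R_g$.

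In the convex case put $x_v=\varphi^{-1}(\mathbb E_{\pi_v}\varphi)$. Jensen's inequality bounds the cost. For each constraint, the same mean of the moved tuples lies in $R_g$, and it is within $O(h)$ of the corresponding tuple of $x$.

In the submodular case, write all distributions as uniform distributions on multisets of a common size $N$. Let $x^{(q)}_v$ be the $q$th smallest value in $\pi_v$. Any $N$ tuples can be sorted in all coordinates by repeatedly replacing a pair with its meet and join. This does not increase the total cost and does not leave a sublattice. Sorting is also nonexpansive in the maximum norm. So every $x^{(q)}$ satisfies $g_j\le O(h)$, and the average cost of these points is at most $\theta'+O(h)$.

Taking $h$ to be a small multiple of $\varepsilon$ decides the problem. ∎

### 5.2 The main theorem

**Theorem 3** *Let a finite library satisfy (A1) and (A2). Then at least one of the following holds.*

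1. *The library is KT-invex. Equivalently, it is uniformly boundary-invex, or convex under a rescaling.*
2. *The library is submodular after reversing some types.*
3. *$\mathrm{GAP}(K,\varepsilon)$ is NP-hard for some $K$ and some constant $\varepsilon>0$.*

*In cases 1 and 2, under the evaluation assumption of Section 5.1, $\mathrm{GAP}(K,\varepsilon)$ is solvable for every $K$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* The equivalences in case 1 are Theorem 1. If cases 1 and 2 fail, Lemma 8 makes some $T_A$ definable and Lemma 6 gives case 3. The last statement is Lemma 9. ∎

**Corollary 2** *Suppose in addition that the library has a link of the second kind and that P ≠ NP. Then $\mathrm{GAP}(K,\varepsilon)$ is polynomial-time solvable for all $K$ and $\varepsilon$ if and only if every KKT point of every program is globally optimal.*

*Proof.* On its boundary, such a link has three nonzero partial derivatives. However the types are oriented, two of them have the same sign. In the plane of those two coordinates, the meet or the join of two nearby boundary points is infeasible. So case 2 cannot occur. ∎

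**Example 1** On $(0,\infty)$ take the costs $x$ and $1/x$, and the constraints $xy\le z$, $xy\ge z$ and $x+y\le z$. For the first two constraints, condition 2 of Definition 3 requires

$$2w_1w_2-yS(x)w_1^2-xS(y)w_2^2+S(xy)(yw_1+xw_2)^2=0 .$$

The coefficient of $w_1w_2$ forces $S(z)=-1/z$, so $\varphi=\log$. The test thus recovers geometric programming. By Theorem 3, adding any single cost or constraint set that is not convex in the logarithms makes the library NP-hard.

**Example 2** Assumption (A1) cannot be dropped. On $\mathbb R$, take only the cost $x$ and the constraint $z\ge(x+y)/2+(\sin x)/4$, which is a link of the second kind. With $x=y=z\in[0,2\pi]$, the point $\pi$ is a KKT point that is not optimal. So cases 1 and 2 both fail.

The library is nevertheless tractable. Start from the lower bounds, and raise $z$ by $\varepsilon/2$ whenever a constraint is violated by more than $\varepsilon$. The iterates stay below every feasible point. After polynomially many steps they either exceed an upper bound or satisfy all constraints to within $\varepsilon$.

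## 6 Application

### Notations

| | |
|---|---|
| $\theta_i$ | phase angle at bus $i$, with $\theta_0=0$ at the reference bus |
| $\rho>0$ | ratio of resistance to reactance, common to all lines |
| $b_{ij}>0$ | magnitude of the susceptance of line $(i,j)\in E$ |
| $\lambda_i\ge0$ | marginal generation cost at bus $i$ |

### 6.1 Optimal Power Flow with fixed voltage magnitudes

Fix all voltage magnitudes at one. The active power entering line $(i,j)$ at bus $i$ is then $b_{ij}P(\theta_i-\theta_j)$, where

$$P(t)=\rho(1-\cos t)+\sin t.$$

Suppose every bus has a generator with linear cost and no output limits. Up to a constant, the polar form of AC Optimal Power Flow becomes

$$\min\sum_{(i,j)\in E}b_{ij}\big(\lambda_iP(\theta_i-\theta_j)+\lambda_jP(\theta_j-\theta_i)\big)\quad\text{s.t.}\quad\theta^l_{ij}\le\theta_i-\theta_j\le\theta^u_{ij}. \tag{OPF}$$

We allow any limits with $-\Delta<\theta^l_{ij}\le\theta^u_{ij}<\Delta$, where $0<\Delta\le\pi/6$.

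On a single line, or on a tree, (OPF) is convex in the variables $\sin(\theta_i-\theta_j)$; see also [17]. Its feasible set is always a polyhedron, so the known hardness of AC feasibility [18, 6] plays no role.

### 6.2 The threshold for general networks

**Theorem 4** *If $\tan\Delta\le\rho$, every instance of (OPF) is KT-invex. If $\tan\Delta>\rho$, some instances have strict local minimizers that are not global. In that case, for some $\varepsilon>0$, it is NP-hard to approximate the optimal cost within $\varepsilon$, even when all $b_{ij}=1$ and $\sum_i\lambda_i\le1$.*

*Proof.* We have $P''(t)=\rho\cos t-\sin t$. If $\tan\Delta\le\rho$, the problem is convex.

Let $\tan\Delta>\rho$. On $X=(-\Delta/2,\Delta/2)$, consider the library with no constraints and the costs

$$P(x),\qquad P(-x),\qquad P(x-y),\qquad P(x-y)+P(y-x).$$

Since $\rho<1$, we have $P'>0$ on $(-\Delta,\Delta)$, which gives (A1). The last cost equals $2\rho(1-\cos(x-y))$ and is a link.

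The mixed derivative of $P(x-y)$ is positive when $x-y>\arctan\rho$, and reversing the only type does not change its sign. So case 2 of Theorem 3 fails.

For the same cost, uniform boundary-invexity would require

$$P''(x-y)(w_1-w_2)^2\ge P'(x-y)\big(S(x)w_1^2-S(y)w_2^2\big).$$

Taking $w=(1,1)$ shows that $S$ is constant. Taking $w=(1+e,1)$ with small $e$ of either sign shows that $S=0$. Then $P''\ge0$ on $(-\Delta,\Delta)$, which is false. Hence case 3 holds, and Lemma 4 gives the local minimizers.

It remains to write every program of this library as an instance of (OPF). Give the reference bus $\lambda_0=0$. Give each variable a bus with $\lambda=0$, joined to the reference bus by a line whose angle limits are the bounds of the variable.

Write the objective as a sum of terms $wP(\theta_u-\theta_v)$ with $u\ne v$, where $u$ or $v$ may be the reference bus. For each term add a bus with $\lambda=w$. Join it to $u$ by a line with both limits zero, and to $v$ by a line with limits too wide to bind. With all $b_{ij}=1$, the new bus contributes exactly that term. Halving the objective ensures $\sum_i\lambda_i\le1$. ∎

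For the bound $\Delta=\pi/6$ used in [5], the threshold is $\rho=1/\sqrt3$.

## 7 Conclusion

For libraries satisfying (A1), KT-invexity can be certified one constraint at a time, in any number of variables, by a test that is both necessary and sufficient. The test also establishes connectivity of the feasible set. It succeeds exactly on the libraries that are convex after a change of scale, so under (A1) no certificate that ignores the wiring can reach further. For coupled libraries, the only other tractable structure is submodularity, unless P = NP.

Two questions are not addressed here. One is the complexity classification for the block programs of Section 2.6. The other is the classification of programs with restricted wiring, such as radial power networks with variable voltage magnitudes.
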